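# Erasure Schemes Using Generalized Polar Codes over Symmetric Binary-Input Classical-Quantum Channels: Zero-Undetected-Error Capacity and Exact Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a classical binary memoryless symmetric channel, generalized polar (GP) codes communicate with zero undetected error at all rates below the probability of a noiseless output. We ask what replaces this probability when the outputs are quantum states. For every symmetric binary-input channel $W:x\mapsto\rho_x$ with finite-dimensional outputs, we prove that the zero-undetected-error capacity is

$$I_0(W)=\operatorname{tr}\Big[\rho_0\,h\Big(\tfrac{1-\sqrt{\Pi_0\Pi_1\Pi_0}}{2}\Big)\Big],$$

where $\Pi_x$ projects onto the support of $\rho_x$ and $h$ is the binary entropy. An exponential strong converse holds for all codes and all measurements. For every $\beta<\frac12$, GP codes of large blocklength $N$ achieve any fixed rate below $I_0(W)$ with undetected-error probability exactly zero, erasure probability at most $2^{-N^\beta}$, and $O(N\log N)$ decoding gates. With $N^{1+\delta}$ gates, for any fixed $\delta>0$, the gap to $I_0(W)$ can be made polynomially small in $N$. The circuits are noiseless, depend on $W$ and $N$, and may use arbitrary one-qubit gates.

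## I. Introduction

Arıkan's polar codes [1] achieve the capacity of binary memoryless symmetric (BMS) channels with quasi-linear complexity. Their error probability is roughly $2^{-\sqrt N}$, and its dependence on the rate was found by Hassani et al. [2].

A decoder that may refuse to decide can fail in two ways [3]:

- It may declare an *erasure*.
- It may output a wrong message, which is an *undetected error*.

The zero-undetected-error capacity is the largest rate at which the first event can be made rare while the second is impossible. No single-letter formula is known for general classical channels [4]. Nasser [5] studied the problem for generalized polar (GP) codes, a family that includes polar and Reed–Muller codes. On a BMS channel, under successive cancellation decoding with erasure, he identified the threshold $I_0^{\mathrm{GP}}(W)$ as the probability that a single output reveals the input with certainty. The other outputs contribute nothing.

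We ask what becomes of this threshold, and of GP codes, when the outputs are quantum states. Polar codes achieve the ordinary capacity of symmetric classical-quantum channels [6], and quantum message passing decodes them on pure-state channels [7], [8]. Those decoders have a small but positive probability of undetected error. Moreover, a GP code can have vanishing error probability although every decoder without undetected errors almost always erases (Remark 1).

The closest earlier results concern pure outputs. Takeoka, Krovi and Guha [9] showed that collective unambiguous measurements attain the Holevo capacity of a pure-state channel, so that case of our capacity formula is theirs. The optimal unambiguous measurement for a linear code follows from Chefles and Barnett [10]. For two pure states of overlap $c$, Chailloux and Tillich [11] decode efficiently at rates below $1-c$ by measuring each symbol unambiguously. Buzet and Chailloux [12] showed that unambiguous parity measurements which ignore the code do essentially no better, and Mandal et al. [13] study such measurements adapted to a code.

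In this paper we determine the zero-undetected-error capacity of every symmetric binary-input channel with finite-dimensional, possibly mixed, outputs. It is an average of binary entropies over the principal angles between the two supports. We show that GP codes achieve it. The key step is that multiplying a suitable polar code by a single-parity-check code makes it decodable with no undetected error. We also give exact decoding circuits whose size is polynomial in the inverse gap to capacity. To our knowledge, the formula is new for general mixed outputs, and the last two results are new even for pure outputs.

## II. Preliminaries

### A. Useful notations

Logarithms are in base 2. We write $[N]=\{1,\dots,N\}$ and $y^+=\max\{y,0\}$. The binary entropy is $h$, the standard Gaussian tail is $Q$, and the total variation distance is $d_{\rm TV}$. For a vector $v$, we denote by $v_{\mathcal I}$ and $v_{>i}$ the subvectors indexed by $\mathcal I$ and by the indices larger than $i$.

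For $0\le\epsilon\le\frac12$ and $x\in\mathbb F_2$, let

$$|\psi^\epsilon_x\rangle=\sqrt{1-\epsilon}\,|0\rangle+(-1)^x\sqrt\epsilon\,|1\rangle .$$

These two states have overlap $1-2\epsilon$.

### B. Erasure schemes

A binary-input classical-quantum channel $W$ maps $x\in\mathbb F_2$ to a density operator $\rho_x$. Throughout, the output space is finite-dimensional.

A scheme consists of an encoder $m\mapsto x(m)\in\mathbb F_2^N$ on a message set $\mathcal M$, and a measurement (POVM) $\{\Lambda_m\}_{m\in\mathcal M}\cup\{\Lambda_\bot\}$. Its rate is $\frac1N\log|\mathcal M|$. With $\rho(m)=\bigotimes_i\rho_{x_i(m)}$, its erasure probability is

$$p_{\rm er}=\frac1{|\mathcal M|}\sum_m\operatorname{tr}[\Lambda_\bot\rho(m)].$$

The decoder is *zero-undetected-error* (ZUE) if $\operatorname{tr}[\Lambda_m\rho(m')]=0$ whenever $m\ne m'$. The ZUE capacity is the supremum of the rates at which ZUE schemes can have $p_{\rm er}\to0$.

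Complexity is the size of a noiseless circuit made of CNOT gates, arbitrary one-qubit gates and one-qubit measurements. Ancillas are allowed, each channel output occupies a fixed number of qubits, and the circuit may depend on $W$ and $N$. In this model every unitary on $q$ qubits has an exact circuit of size $2^{O(q)}$ [14].

### C. Symmetric binary-input classical-quantum channels

**Definition 1.** The channel $W$ is *symmetric* if some unitary $U$ satisfies $U\rho_xU^\dagger=\rho_{x+1}$ for both $x\in\mathbb F_2$.

The role of the BSC-decomposition of [5] will be played by Jordan's decomposition of a pair of subspaces. It has been used before for unambiguous discrimination of two mixed states [15], [16].

Let $W$ be symmetric, let $\mathcal S_x$ be the support of $\rho_x$, and let $\Pi_x$ be the projector onto it. The singular value decomposition gives orthonormal bases $(a_{0,\alpha})_\alpha$ of $\mathcal S_0$ and $(a_{1,\alpha})_\alpha$ of $\mathcal S_1$ such that

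$$\langle a_{0,\alpha}|a_{1,\alpha'}\rangle=c_\alpha\mathbb 1_{\{\alpha=\alpha'\}},\qquad 0\le c_\alpha\le1 .$$

The spaces $\mathcal K_\alpha=\operatorname{span}\{a_{0,\alpha},a_{1,\alpha}\}$ are mutually orthogonal. Write the distinct values of $c_\alpha$ as $1-2\epsilon_j$, $j\in\mathcal J$, and put

$$p_j=\sum_{\alpha:\,c_\alpha=1-2\epsilon_j}\langle a_{x,\alpha}|\rho_x|a_{x,\alpha}\rangle .$$

This number does not depend on $x$. Indeed, the vectors in the sum span the eigenspace of $\Pi_x\Pi_{x+1}\Pi_x$ on $\mathcal S_x$ with eigenvalue $(1-2\epsilon_j)^2$, and $U$ exchanges these two eigenspaces.

Suppose that the receiver measures which $\mathcal K_\alpha$ contains the output. The state left behind is $a_{x,\alpha}$. An isometry on $\mathcal K_\alpha$ maps it to $\psi_x^{\epsilon_j}$ for both values of $x$, since the overlaps agree. Hence a fixed circuit turns $W$ into the following channel.

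**Definition 2.** On input $x$, the *reduced channel* $W^\flat$ outputs a classical label $J\sim(p_j)$, independent of $x$, and a qubit in the state $\psi_x^{\epsilon_J}$.

Introduce an auxiliary bit $E$ with $\mathbb P(E=1\mid J=j)=\epsilon_j$. Let $(\mathbf E,\mathbf J)$ denote a sequence of independent copies of $(E,J)$, and let $P_{\mathbf j}$ be the law of $\mathbf E$ given $\mathbf J=\mathbf j$. Given the labels $\mathbf j$, a word $x$ sent through $W^\flat$ produces the state

$$|\psi_{x,\mathbf j}\rangle=\sum_e\sqrt{P_{\mathbf j}(e)}\,(-1)^{x\cdot e}|e\rangle .\tag{1}$$

### D. Generalized polar codes

**Definition 3** ([5], with zero frozen bits). Let $F=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $\mathcal I\subset[2^n]$. The code $\mathrm{GP}(n,\mathcal I)$ is the span of the columns of $F^{\otimes n}$ indexed by $\mathcal I$.

The tensor product of $\mathrm{GP}(n_1,\mathcal I_1)$ and $\mathrm{GP}(n_2,\mathcal I_2)$ is the GP code with index set $\mathcal I_1\times\mathcal I_2$. For a linear code $C$, define

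$$C^{[M]}=\{(x_1,\dots,x_M)\in C^M:\ x_1+\dots+x_M=0\}.$$

This is the product of $C$ with the even-weight code of length $M$, and its rate is $1-1/M$ times that of $C$. When $M=2^m$, the even-weight code is $\mathrm{GP}(m,[M]\setminus\{1\})$. In that case $C^{[M]}$ is a GP code whenever $C$ is.

### E. Successive cancellation decoder with erasure

On a binary erasure channel, the $\mathcal D_0$-SCE decoder of [5] runs successive cancellation and erases as soon as an information bit is undetermined. It never errs, and whether it erases depends only on the erasure pattern. On $\mathrm{BEC}(\zeta)$ it erases with probability at most $\sum_{i\in\mathcal I}Z_i(\zeta)$. Here $Z_i(\zeta)$ is the erasure probability of the $i$-th synthetic channel, which increases with $\zeta$.

We use this decoder in a standard concatenation.

**Lemma 1.** *Suppose that a GP code of length $N_1$ has a ZUE decoder with $c$ gates, whose erasure probability is the same for all messages and at most $\zeta$. Then its product with $\mathrm{GP}(n_2,\mathcal I_2)$, of length $N=N_12^{n_2}$, has a ZUE decoder with $c2^{n_2}+O(N\log N)$ gates and $p_{\rm er}\le\sum_{i\in\mathcal I_2}Z_i(\zeta)$.*

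*Proof.* A codeword is an array whose columns lie in the first code and whose rows lie in the second. Decode each column. The columns are erased independently, with a common probability at most $\zeta$, and the others are recovered correctly. Apply the $\mathcal D_0$-SCE decoder to each row. All rows have the same erasure pattern, so they succeed or fail together. ∎

## III. Erasure Schemes Using GP Codes

**Definition 4.** For a symmetric channel $W$, let

$$I_0(W):=\sum_{j}p_jh(\epsilon_j)=H(E\mid J)=\operatorname{tr}\Big[\rho_0\,h\Big(\tfrac{1-\sqrt{\Pi_0\Pi_1\Pi_0}}2\Big)\Big].$$

**Example 1.**

- For a classical BMS channel, every $\epsilon_j$ is $0$ or $\frac12$. The weight of $\frac12$ is the probability of an output that is impossible under the other input. Thus $I_0(W)=I_0^{\rm GP}(W)$.
- For pure states of overlap $1-2\epsilon$, we have $I_0(W)=h(\epsilon)$. Optimal unambiguous discrimination of each symbol yields an erasure channel of capacity only $2\epsilon$.
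- If the supports are two distinct planes in $\mathbb C^3$, meeting at an angle $\vartheta\le\pi/2$ along a unit vector $a$, then $I_0(W)=(1-\langle a|\rho_0|a\rangle)\,h(\sin^2\frac\vartheta2)$.

Our main result says that $I_0(W)$ is the ZUE capacity, both for GP codes and for unrestricted codes.

**Theorem 1.** *Let $W$ be a fixed symmetric binary-input classical-quantum channel with finite-dimensional outputs. Count gates as in Section II-B.*

1. *For every $0<R<I_0(W)$ and every large $N=2^n$, some GP code of length $N$ and rate at least $R$ has a ZUE decoder with $O(N\log N)$ gates and*
$$p_{\rm er}\le 2^{-2^{\frac n2+\frac{\sqrt n}2Q^{-1}\left(\frac R{I_0(W)}\right)+o(\sqrt n)}}.$$

2. *For every $0<\beta<\frac12$ and $\delta>0$ there is $\mu>0$ such that, for every large $N=2^n$, some GP code of length $N$ and rate at least $I_0(W)-N^{-\mu}$ has a ZUE decoder with at most $N^{1+\delta}$ gates and $p_{\rm er}\le2^{-N^\beta}$.*

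3. *For every $R>I_0(W)$ there is $c>0$ such that every ZUE scheme of length $N$ and rate at least $R$, with any encoder and any measurement, has $p_{\rm er}\ge1-3\cdot2^{-cN}$.*

We prove the three points in order. For the first two we may assume $I_0(W)>0$, and the receiver begins by turning $W$ into $W^\flat$.

Let $C=\{Gu:u\in\mathbb F_2^k\}$ be a linear code of dimension $k$, and let $\pi_{\mathbf j}$ be the law of $G^T\mathbf E$ given $\mathbf J=\mathbf j$. The following measurement is that of Chefles and Barnett [10], who also proved it optimal for the states (1).

**Lemma 2.** *The code $C$ has a ZUE decoder which, for every message, succeeds with conditional probability $\gamma(\mathbf j)=2^k\min_s\pi_{\mathbf j}(s)$ given the labels $\mathbf j$.*

*Proof.* If $\gamma(\mathbf j)=0$, erase. Otherwise, group the terms of (1) by the value of $G^Te$ to get

$$|\psi_{Gu,\mathbf j}\rangle=\sum_s\sqrt{\pi_{\mathbf j}(s)}\,(-1)^{u\cdot s}|\phi_s\rangle,$$

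where the $\phi_s$ are orthonormal and independent of $u$. The operator $\sum_s\sqrt{\gamma(\mathbf j)2^{-k}/\pi_{\mathbf j}(s)}\,|s\rangle\langle\phi_s|$ is a contraction, so it is one branch of a two-outcome measurement. Erase on the other branch. On this branch, a Hadamard transform leaves $\sqrt{\gamma(\mathbf j)}\,|u\rangle$. ∎

**Remark 1.** Reliable decoding does not control this minimum. Take pure states of overlap $0<c<1$, and send $M$ independent bits, each repeated $d$ times. Let $d$ and $M$ be powers of two with $M$ of order $c^{-3d/2}$. This GP code has ordinary error probability at most $Mc^{2d}\to0$. Its best ZUE success probability is $(1-c^d)^M\to0$.

The next proposition replaces the minimum by an average, at the cost of one parity block. Define

$$\Delta(\mathbf j)=\sum_s\big(2^{-k}-\pi_{\mathbf j}(s)\big)^+,\qquad \Delta(C)=\mathbb E\,\Delta(\mathbf J).$$

Thus $\Delta(C)$ is the mean total variation distance between $\pi_{\mathbf J}$ and the uniform law.

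**Proposition 1.** *For every linear code $C$ and every $M\ge2$, the code $C^{[M]}$ has a ZUE decoder whose erasure probability is the same for all messages and at most $M\Delta(C)$.*

*Proof.* Write a codeword as $(Gu_1,\dots,Gu_M)$, with message $(u_2,\dots,u_M)$ and $u_1=\sum_{b\ge2}u_b$. Let $S_b=G^T\mathbf E_b$, where $\mathbf E_b$ is the $b$-th block of $\mathbf E$. Since

$$\sum_bu_b\cdot S_b=\sum_{b\ge2}u_b\cdot(S_b+S_1),$$

Lemma 2 involves the law of $(S_b+S_1)_{b\ge2}$. Fix the labels $\mathbf j_1,\dots,\mathbf j_M$ and any value $(\sigma_b)_{b\ge2}$, and put $\sigma_1=0$. The conditional probability of this value, multiplied by $2^{k(M-1)}$, is

$$
\begin{aligned}
2^{-k}\sum_{t\in\mathbb F_2^k}\prod_{b=1}^M2^k\pi_{\mathbf j_b}(\sigma_b+t)
&\ge1-\sum_{b=1}^M2^{-k}\sum_t\big(1-2^k\pi_{\mathbf j_b}(\sigma_b+t)\big)^+\\
&=1-\sum_{b=1}^M\Delta(\mathbf j_b).
\end{aligned}
$$

Here we used $\prod_by_b\ge1-\sum_b(1-y_b)^+$ for $y_b\ge0$. The bound does not depend on $\sigma$, so it also bounds the minimum. Average over the labels. ∎

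Polarization supplies codes with small $\Delta(C)$. Let $L=2^\ell$ and $V=(F^{\otimes\ell})^T\mathbf E$, and define

$$H_i=H(V_i\mid V_{>i},\mathbf J),\qquad \mathcal I_L=\{i:H_i\ge1-L^{-20}\},\qquad C_L=\mathrm{GP}(\ell,\mathcal I_L).$$

Transposing $F^{\otimes\ell}$ reverses the order of its rows and of its columns. Hence the numbers $1-H_i$ are, in reverse order, the capacities of the synthetic channels of the classical BMS channel $W^*=\sum_jp_j\,\mathrm{BSC}(\epsilon_j)$. This is an instance of the channel duality of Renes [17].

The next lemma is a form of strong polarization [18], [19]. We include a proof because we need the estimate for the almost useless channels.

**Lemma 3.** *There is $\nu>0$ such that $\big||\mathcal I_L|/L-I_0(W)\big|\le L^{-\nu}$ for all large $L$. Moreover, $\Delta(C_L)\le L^{-9}$.*

*Proof.* For a BMS channel of capacity $I$ and Bhattacharyya parameter $Z$, we have [1], [20], [21]

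$$Z^2\le1-I\le Z,\qquad Z_+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z_-\le2Z-Z^2,$$

where $Z_\pm$ are the parameters after one polarization step. Put $\varphi=Z^2(1-Z^2)$. A plus step and a minus step multiply $\varphi$ by at most

$$r_+=Z^2(1+Z^2)\qquad\text{and}\qquad r_-=(2-Z)^2(1-Z^2),$$

respectively. Both numbers are at most $4$, and the smaller one is at most $8\varphi$. Also, $r_+r_-=(2Z-Z^2)^2(1-Z^4)\le q$ for an absolute constant $q<1$. By convexity in $\log r_\pm$, for a small enough $\theta>0$,

$$\tfrac12(r_+^\theta+r_-^\theta)\le\tfrac12\big(4^\theta+(q/4)^\theta\big)=:\lambda<1.$$

Apply $\ell$ uniformly random steps to $W^*$. Then $\mathbb E\varphi_t^\theta\le\lambda^t$. Put $\zeta=\lambda^{\ell/(4\theta)}$. By the inequalities of Markov and Hoeffding, both of the following hold except with probability $2^{-\Omega(\ell)}$:

- $\varphi_t\le\zeta$ for all $\ell/2\le t\le\ell$;
- at least $\ell/8$ of the steps taken from these times use the smaller of $r_\pm$.

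In that case $\varphi_\ell\le4^\ell(8\zeta)^{\ell/8}=2^{-\Omega(\ell^2)}$. Hence all but a fraction $2^{-\Omega(\ell)}$ of the $H_i$ lie within $L^{-20}$ of $0$ or $1$. Their mean is $H(E\mid J)=I_0(W)$, which proves the first claim.

For $C_L$ we have $G^T\mathbf E=V_{\mathcal I_L}$, and

$$H(V_{\mathcal I_L}\mid\mathbf J)\ge\sum_{i\in\mathcal I_L}H_i\ge|\mathcal I_L|-L^{-19}.$$

Pinsker's inequality gives the second claim. ∎

**Proposition 2.** *The first point of Theorem 1 holds.*

*Proof.* The GP code $C_L^{[L]}$ has length $L^2$ and rate $R_L\to I_0(W)$. By Proposition 1 and Lemma 3, it has a ZUE decoder whose erasure probability is the same for all messages and at most $1/L$. This decoder has an exact circuit of some finite size $c_L$.

By [2], for fixed $0<\zeta<1$ and $0<R'<1-\zeta$, there are index sets $\mathcal I_2\subset[2^{n_2}]$ of rate at least $R'$ such that

$$\sum_{i\in\mathcal I_2}Z_i(\zeta)\le2^{-2^{\frac{n_2}2+\frac{\sqrt{n_2}}2Q^{-1}\left(\frac{R'}{1-\zeta}\right)+o(\sqrt{n_2})}}.$$

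Fix a large $L$ and apply Lemma 1 with $\zeta=1/L$, $R'=R/R_L$ and $n_2=n-2\log L$. This gives the claimed bound with $R_L(1-1/L)$ in place of $I_0(W)$, using at most $c_LN+O(N\log N)$ gates. Now let $L$ grow with $n$ so slowly that $c_L\le n$ and the error term remains $o(\sqrt n)$. Continuity of $Q^{-1}$ completes the proof. ∎

This argument gives no useful bound on $c_L$. The measurement of Lemma 2 involves sums with exponentially many terms, and approximating them could introduce undetected errors. The next proposition avoids these sums. Its proof uses the randomized successive cancellation sampler of [20], quantum rejection sampling [22], and a short list of random translations in the spirit of Lautemann [23].

**Proposition 3.** *There is a constant $c_0$ such that, for all large $L$, the code $C_L^{[L]}$ has a ZUE decoder with at most $L^{c_0}$ gates whose erasure probability is the same for all messages and at most $1/L$.*

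*Proof.* Put $\mathcal I=\mathcal I_L$, $\eta=L^{-3}$, $B=L^{11}$ and $K=L^8$. "Polynomial" means polynomial in $L$. Polynomial-size classical computations can be performed and undone coherently, and every unitary on $O(\log L)$ qubits has an exact polynomial-size circuit.

To *filter* by a function $f$ with values in $[0,1]$ is to apply the contraction $|z\rangle\mapsto f(z)|z\rangle$, erasing on the other branch. This can be done exactly, with polynomial size, in two cases.

- **(a)** The values of $f$ lie in a fixed list of polynomial length, and the position of $f(z)$ in the list is efficiently computable. Compute the position, rotate an ancilla to $f(z)|0\rangle+\sqrt{1-f(z)^2}|1\rangle$, and undo the computation. Measure the ancilla and erase on outcome $1$.
- **(b)** The function is an average $\frac1K\sum_\kappa f_\kappa$ of functions of type (a). Prepare $\kappa$ in uniform superposition and filter by $f_\kappa$. Apply Hadamard gates to $\kappa$, measure it, and erase unless the outcome is zero [24].

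Steps 1–3 concern one block of length $L$, with labels $\mathbf j$ and transmitted word $Gu\in C_L$. We identify $e$ with $v=(F^{\otimes\ell})^Te$ and write $P=P_{\mathbf j}$.

*Step 1: a classical sampler.* Approximate each $\epsilon_j$ within $1/B$ by a multiple of $1/B$ in $(0,1)$. Let $\tilde P$ be the resulting product law on $e$, so that $d_{\rm TV}(P,\tilde P)\le L/B$. The successive cancellation recursion computes $\tilde P(V_i=1\mid v_{>i})$ exactly in polynomial time, using integers of $O(L\log B)$ bits. Round this probability, within $1/B$, to $q_i/B$ with $q_i\in\{1,\dots,B-1\}$.

A *seed* is a pair

$$z=(s,r)\in\mathbb F_2^{\mathcal I}\times\{0,\dots,B-1\}^{[L]\setminus\mathcal I}.$$

Using binary expansions, identify the set of seeds with $\mathbb F_2^D$, where $D=O(L\log L)$. A seed determines $v(z)$ as follows. For $i=L,\dots,1$, set $v_i=s_i$ if $i\in\mathcal I$, and $v_i=\mathbb 1_{\{r_i<q_i\}}$ otherwise. Let $\hat P$ be the law of $v(z)$ for a uniform seed. It has full support.

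Changing one conditional law at a time gives

$$d_{\rm TV}(\tilde P,\hat P)\le\sum_i\mathbb E_{\tilde P}\big|\tilde P(V_i=1\mid V_{>i})-\hat P(V_i=1\mid V_{>i})\big|.$$

A term with $i\notin\mathcal I$ is at most $1/B$. A term with $i\in\mathcal I$ is the distance, under $\tilde P$, between $(V_i,V_{>i})$ and the same pair with $V_i$ replaced by an independent fair bit. Replacing $\tilde P$ by $P$ changes it by at most $2L/B$. Under $P$, its mean over the labels is at most $L^{-10}$ by Pinsker's inequality. Therefore

$$\mathbb E_{\mathbf J}\,d_{\rm TV}(P,\hat P)\le L/B+L\,(L^{-10}+2L/B)\le4L^{-9}.\tag{2}$$

*Step 2: making the amplitudes equal.* Transform $|e\rangle$ into $|v\rangle$ with CNOT gates. Then process the indices $i\notin\mathcal I$ in decreasing order. Compute $q_i$ from $\mathbf j$ and the registers of larger index. Map $|v_i\rangle$ isometrically to the uniform superposition of those $r_i$ for which $\mathbb 1_{\{r_i<q_i\}}=v_i$, and undo the computation of $q_i$.

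This sends $|v\rangle$ to the uniform superposition of its $2^D\hat P(v)$ seeds. The state (1) becomes

$$2^{-D/2}\sum_{z=(s,r)}\sqrt{\lambda(z)}\,(-1)^{u\cdot s}|z\rangle,\qquad\lambda(z)=\frac{P(v(z))}{\hat P(v(z))}.$$

The ratio $\lambda(z)$ is a product of $2L$ factors $\lambda_i$. Each is one of the numbers $\epsilon_j$, $1-\epsilon_j$ or $B/q$ with $q\in\{1,\dots,B-1\}$, and we can efficiently compute which one.

Put $\omega=2^{\eta/(2L)}$. If no factor is zero, let $m_i=\lfloor\log_\omega\lambda_i\rfloor$, read from a table, and let $m(z)=\sum_im_i$. These integers are polynomially bounded, and

$$\omega^{m(z)}\le\lambda(z)\le2^\eta\omega^{m(z)}.$$

Call $z$ *good* if $\lambda(z)>0$ and $m(z)\ge-4L$, and *bad* otherwise. This is efficiently decidable. For a good seed,

$$\frac{2^{-2\eta}}{\lambda(z)}=\omega^{-4L-m(z)}\prod_{i=1}^{2L}\frac{\omega^{m_i}}{\lambda_i}.$$

Each factor on the right lies in $(0,1]$ and belongs to a list of polynomial length. Filter by the indicator of the good seeds and then, using (a), by the square root of each factor. The unnormalized state is now exactly

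$$2^{-\eta}\,2^{-D/2}\sum_{z\text{ good}}(-1)^{u\cdot s}|z\rangle.\tag{3}$$

Let $b(\mathbf j)$ be the fraction of bad seeds. Every bad seed has $\lambda(z)<2^{-\eta}$, so $(1-2^{-\eta})\,b(\mathbf j)\le d_{\rm TV}(P,\hat P)$. Since $1-2^{-\eta}\ge\eta/2$, inequality (2) and Markov's inequality give

$$\mathbb P\big(b(\mathbf J)>\eta\big)\le8L^{-9}/\eta^2=8L^{-3}.\tag{4}$$

*Step 3: a list of translations.* There exist $t_1,\dots,t_K\in\mathbb F_2^D$ such that, for every $\mathbf j\in\mathcal J^L$ and every $z$,

$$\Big|\tfrac1K\#\{\kappa:z+t_\kappa\text{ is bad}\}-b(\mathbf j)\Big|\le\eta.\tag{5}$$

Indeed, by Hoeffding's inequality, independent uniform vectors violate (5) with probability at most $2|\mathcal J|^L2^D\exp(-2L^2)$, which tends to zero. Fix a list satisfying (5) and build it into the circuit.

The decoder *accepts* the labels $\mathbf j$ if at most a fraction $2\eta$ of the $t_\kappa$ are bad, and erases otherwise. By (5), it accepts whenever $b(\mathbf j)\le\eta$. Whenever it accepts, $b(\mathbf j)\le3\eta$, so for every $z$ at most a fraction $4\eta$ of the $z+t_\kappa$ are bad.

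*Step 4: using the parity check.* The transmitted word is $(Gu_1,\dots,Gu_L)$ with $\sum_au_a=0$. Suppose that the labels of all $L$ blocks are accepted. For $\mathbf z=(z_1,\dots,z_L)$, let $\chi(\mathbf z)=1$ if every $z_a$ is good for the labels of its block, and $\chi(\mathbf z)=0$ otherwise. Write $\mathbf z+t=(z_1+t,\dots,z_L+t)$. By Step 3,

$$g(\mathbf z):=\frac1K\sum_\kappa\chi(\mathbf z+t_\kappa)\ \ge\ g_0:=1-4L\eta\qquad\text{for every }\mathbf z.$$

The function $g$ is efficiently computable and takes at most $K+1$ values. Using (b), filter the product of the states (3) by

$$w(\mathbf z)=\frac1K\sum_\kappa\frac{g_0}{g(\mathbf z+t_\kappa)}.$$

On each orbit $\mathcal O=\{\mathbf z+t:t\in\mathbb F_2^D\}$, the substitution $\mathbf y=\mathbf z+t_\kappa$ gives the exact identity

$$\sum_{\mathbf z\in\mathcal O}\chi(\mathbf z)w(\mathbf z)=\sum_{\mathbf y\in\mathcal O}\frac{g_0}{g(\mathbf y)}\cdot\frac1K\sum_\kappa\chi(\mathbf y+t_\kappa)=g_0|\mathcal O|.\tag{6}$$

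Finally, apply Hadamard gates to all seed qubits and measure them, obtaining $(u'_a,r'_a)_{a\le L}$. If every $r'_a$ is zero and $\sum_au'_a=0$, output the codeword $(Gu'_a)_a$. Otherwise erase.

The amplitude of such an output is

$$2^{-L\eta}\,2^{-LD}\sum_{\mathbf z}\chi(\mathbf z)w(\mathbf z)\,(-1)^{\sum_a(u_a+u'_a)\cdot s_a}.$$

Because $\sum_a(u_a+u'_a)=0$, the sign is constant on each orbit. By (6), we may replace $\chi w$ by the constant $g_0$. The amplitude is therefore $2^{-L\eta}g_0$ if $u'_a=u_a$ for all $a$, and exactly zero otherwise. Thus the decoder is ZUE.

Its erasure probability does not depend on the message. By (4), it is at most

$$8L^{-2}+1-2^{-2L\eta}(1-4L\eta)^2\le18L^{-2}\le1/L.$$

Every step has polynomial size. ∎

**Proposition 4.** *The second point of Theorem 1 holds.*

*Proof.* Fix $\beta<\beta'<\frac12$, and choose $\xi>0$ with $c_0\xi<\delta$ and $\beta'(1-2\xi)>\beta$. Let $\ell=\lfloor\xi n\rfloor$, $L=2^\ell$ and $n_2=n-2\ell$. We apply Lemma 1 to the code and decoder of Proposition 3, with $\zeta=1/L$.

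Consider a sequence of $n_2$ polarization steps applied to $\mathrm{BEC}(1/L)$. Let $A$ be the number of plus steps, and let $T_i$ be the number of minus steps preceded by exactly $i$ plus steps. A plus step doubles $-\log Z$, and a minus step decreases it by at most $1$. Hence the final parameter satisfies

$$-\log Z\ge2^A\Big(\ell-\sum_{i\ge0}2^{-i}T_i\Big).$$

Let $\mathcal I_2$ consist of the sequences with $A\ge\beta'n_2$ and $T_i\le\frac{\ell-1}4(\frac32)^i$ for all $i$. For these sequences the sum is at most $\ell-1$, so $Z\le2^{-2^{\beta'n_2}}$.

For uniformly random steps, $\mathbb P(T_i>y)\le2^{-y}$. Together with Hoeffding's inequality for $A$, this shows that $\mathcal I_2$ has rate at least

$$1-\exp\big(-2(\tfrac12-\beta')^2n_2\big)-O(L^{-1/4}).$$

The inner code has rate at least $(I_0(W)-L^{-\nu})(1-1/L)$. The product therefore has rate at least $I_0(W)-N^{-\mu}$ for some $\mu>0$. For large $N$, its decoder has at most $NL^{c_0}+O(N\log N)\le N^{1+\delta}$ gates, and

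$$p_{\rm er}\le N2^{-N^{\beta'(1-2\xi)}}\le2^{-N^\beta}.\qquad∎$$

For the converse we return to $W$ itself. Passing to $W^\flat$ may lose information, including coherence between the spaces $\mathcal K_\alpha$. We show that this information cannot raise the ZUE rate.

**Proposition 5.** *Every ZUE scheme for $W$ satisfies, for all $\tau>0$,*

$$1-p_{\rm er}\le\mathbb P\big(-\log P_{\mathbf J}(\mathbf E)>\log|\mathcal M|-\tau\big)+2^{1-\tau}.\tag{7}$$

*Consequently, the third point of Theorem 1 holds.*

*Proof.* Let $\mathcal S(m)$ be the support of $\rho(m)$. Let $\Omega_m$ project onto the orthogonal complement of $\sum_{m'\ne m}\mathcal S(m')$. The ZUE condition forces $\Lambda_m$ to vanish on this sum, so $\Lambda_m\le\Omega_m$.

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_N)$, put $\mathcal K_{\boldsymbol\alpha}=\bigotimes_i\mathcal K_{\alpha_i}$. Each $\mathcal S(m')$ is a direct sum of lines, one in each $\mathcal K_{\boldsymbol\alpha}$, spanned by $\bigotimes_ia_{x_i(m'),\alpha_i}$. Hence $\Omega_m$ commutes with the projector onto every $\mathcal K_{\boldsymbol\alpha}$, and measuring $\boldsymbol\alpha$ does not change $\operatorname{tr}[\Omega_m\rho(m)]$. Applying the isometries of Section II-C gives

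$$\operatorname{tr}[\Lambda_m\rho(m)]\le\operatorname{tr}[\Omega_m\rho(m)]=\mathbb E\,d_m(\mathbf J)^2,\tag{8}$$

where $d_m(\mathbf j)\le1$ is the distance from $\psi_{x(m),\mathbf j}$ to the span of the vectors $\psi_{x(m'),\mathbf j}$ with $m'\ne m$.

Fix $\mathbf j$, and let $A$ be the matrix with columns $\psi_{x(m),\mathbf j}$. Its rows are indexed by $e$. Let

$$T=\{e:P_{\mathbf j}(e)\ge2^\tau/|\mathcal M|\},\qquad\text{so that }|T|\le2^{-\tau}|\mathcal M|.$$

Write $A_T$ and $A_{T^c}$ for the submatrices formed by the corresponding rows. Let $\Gamma$ be the orthogonal projector onto $\ker A_T$. Then $0\le\Gamma_{mm}\le1$, and

$$\sum_m(1-\Gamma_{mm})=\operatorname{rank}A_T\le|T|.$$

The $m$-th column of $A\Gamma$ is $\Gamma_{mm}\psi_{x(m),\mathbf j}$ plus a combination of the other columns of $A$. Its norm is thus at least $\Gamma_{mm}d_m$. Using the Frobenius norm and (1),

$$\sum_m\Gamma_{mm}^2d_m^2\le\|A\Gamma\|_F^2=\|A_{T^c}\Gamma\|_F^2\le\|A_{T^c}\|_F^2=|\mathcal M|\,P_{\mathbf j}(T^c).$$

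Since $d_m^2\le\Gamma_{mm}^2d_m^2+2(1-\Gamma_{mm})$, we obtain

$$\frac1{|\mathcal M|}\sum_md_m(\mathbf j)^2\le P_{\mathbf j}(T^c)+2^{1-\tau}.$$

Averaging over $\mathbf j$ and using (8) proves (7).

The variable $-\log P_{\mathbf J}(\mathbf E)$ is a sum of $N$ independent bounded variables of mean $I_0(W)$. For a rate at least $R>I_0(W)$, take $\tau=N(R-I_0(W))/2$ and apply Hoeffding's inequality. ∎

Propositions 2, 4 and 5 together establish Theorem 1.

## IV. Discussion

The exponent $\frac12$ in Theorem 1 is optimal for GP codes, unless $\rho_0$ and $\rho_1$ are orthogonal. A GP code of fixed positive rate contains a column of $F^{\otimes n}$ of weight $d\le N^{1/2+o(1)}$. Pair the codewords that differ by this column. Under a ZUE decoder, the outcome distributions of a pair overlap only on the erasure symbol. Monotonicity of the fidelity then gives $p_{\rm er}\ge\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1^{\,d}$.

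Three questions remain open. First, our construction uses the freedom to choose the index set of a GP code, and we do not know whether unmodified polar codes or Reed–Muller codes achieve $I_0(W)$. Second, the list of translations in Proposition 3 comes from a probabilistic argument, and we have no efficient deterministic construction of it. Third, without symmetry the weights $p_j$ may depend on the input, and our argument does not determine the ZUE capacity in that case.
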